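# The Price of Privacy in Sequential Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential calibration when the forecasts must be $\varepsilon$-differentially private with respect to the outcomes. We give an efficient forecaster whose calibration decision loss, which bounds the swap regret of every downstream decision maker, is $\widetilde O(\sqrt T+1/\varepsilon)$ on every fixed sequence of $T$ binary outcomes. This is optimal up to logarithmic factors. With another setting of its parameter, the forecaster has squared calibration error $\widetilde O(T^{1/3}+1/\varepsilon)$, where the privacy term is again optimal, and $\ell_1$ calibration error $\widetilde O(T^{2/3}+\sqrt{T/\varepsilon})$. If the outcomes may react to the announced distribution over forecasts, the price of privacy becomes multiplicative: the optimal decision loss is then $\widetilde\Theta(\sqrt{T/\varepsilon})$.

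## 1 Introduction

A forecaster is calibrated if, among the rounds on which it announces probability $p$, the event occurs with frequency close to $p$. Anyone who acts on such forecasts as though they were correct has low swap regret, whatever their utility function.

Calibration is achievable with no statistical assumption on the outcomes (Foster and Vohra, 1998). The rate depends on how error is measured. The classical cumulative $\ell_1$ rate is $T^{2/3}$. It follows from a $\widetilde O(T^{1/3})$ bound on squared calibration error, up to logarithms (Foster and Hart, 2023; Fishelson et al., 2025; Luo et al., 2025). The calibration decision loss, which measures the harm to decision makers directly, has optimal rate $\widetilde\Theta(\sqrt T)$ (Hu and Wu, 2024).

The outcomes are often sensitive: a patient was readmitted, or a borrower defaulted. Calibration algorithms adjust their next forecast to their past mistakes, so the forecasts can reveal those outcomes. For external regret with linear losses in fixed dimension, differential privacy costs only an additive $\widetilde O(1/\varepsilon)$ (Agarwal and Singh, 2017). Calibration presents two further obstacles. First, the forecaster keeps a statistic for each of polynomially many forecast values, and each statistic needs noise. Second, the noise affects which value is used next, so the statistics depend on their own noise even when the outcomes are fixed. This raises the following question.

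> *Can a private forecaster be calibrated at only an additive cost of $\widetilde O(1/\varepsilon)$?*

For decision loss and squared error, it can, on every fixed outcome sequence. The optimal decision loss is $\widetilde\Theta(\sqrt T+1/\varepsilon)$, so up to logarithms privacy is free for all $\varepsilon\ge T^{-1/2}$. The $T^{1/3}$ and $T^{2/3}$ rates survive for all $\varepsilon\ge T^{-1/3}$. We also settle the decision loss when Nature chooses each outcome after seeing the announced mixed forecast. There an additive bound is impossible, and the optimal rate is $\widetilde\Theta(\sqrt{T/\varepsilon})$.

The algorithm has one device for each obstacle. It refines a dyadic partition of $[0,1]$ as bins are used, and it *fades in* each new forecast value gradually. All values at one depth of the tree then cost about as much as a single noisy counter. It also freezes its noisy weights for whole phases, and within a phase it follows a private *momentum* signal whose gain pays for the stale weights.

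### 1.1 Related Work

Randomizing between two neighboring forecasts with opposite biases is due to Foster (1999). Gupta et al. (2022) combine this step with an exponential potential, as we do. Calibration decision loss was introduced by Hu and Wu (2024), following work on external regret for unknown agents (Kleinberg et al., 2023). We use their reduction to threshold decisions. Without privacy, the $\ell_1$ exponent lies strictly between $1/2$ and $2/3$ (Qiao and Valiant, 2021; Dagan et al., 2025; Dai and Fishelson, 2026).

Huang et al. (2026) split a dyadic bin once its accumulated probability mass reaches a threshold, allow each bin a slack proportional to its width, and sum errors depth by depth. They use this scheme for instance-adaptive multicalibration without privacy. We use the same scheme, with a threshold proportional to $1/w$ for a bin of width $w$ in place of their $1/w^2$, and we add fading.

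Our counters are the binary-tree counters of Dwork et al. (2010) and Chan et al. (2011). They also underlie the additive bound of Agarwal and Singh (2017), which concerns expected external regret on a fixed loss sequence. Asi et al. (2023) separate oblivious from adaptive adversaries for private prediction with many experts. Our separation needs only two actions, but it uses the announcement of the mixed forecast. Kearns et al. (2014) run swap-regret algorithms on noisy losses to compute equilibria privately, and Hébert-Johnson et al. (2018) use differential privacy in batch multicalibration. We know of no earlier rates for private sequential calibration.

## 2 Private Calibration and Fading Bins

### 2.1 Protocol and Error Notions

Fix $T\ge2$ and $\varepsilon\in[1/T,1]$. In round $t\in[T]$:

1. the forecaster announces a finitely supported distribution $\pi_t$ on $[0,1]$;
2. Nature chooses $y_t\in\{0,1\}$;
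3. a forecast $p_t\sim\pi_t$ is drawn with fresh randomness and announced, and the forecaster observes $y_t$.

An *oblivious* Nature fixes all outcomes in advance. An *adaptive* Nature may use everything announced so far, including $\pi_t$.

**Definition 1 (Privacy).** A forecaster is *$\varepsilon$-private* if, for any two fixed outcome sequences that differ in one round, the probability of every event concerning the transcript $(\pi_t,p_t)_{t\le T}$ differs by a factor of at most $e^\varepsilon$.

**Definition 2 (Calibration errors).** Let $n_p=|\{t:p_t=p\}|$ and $\Delta_p=\sum_{t:p_t=p}(y_t-p)$. With sums over the values used, set
$$\mathrm{Cal}_1=\sum_p|\Delta_p|,\qquad \mathrm{Cal}_2=\sum_p\frac{\Delta_p^2}{n_p}.$$
A *decision problem* consists of a finite action set, utilities $U(a,y)\in[0,1]$, and a map $a(p)$ that selects an optimal action when $y\sim\mathrm{Bernoulli}(p)$. The *calibration decision loss* is
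$$\mathrm{CDL}=\sup_{\text{decision problems}}\ \max_{\sigma}\ \sum_{t=1}^T\bigl[U(\sigma(p_t),y_t)-U(a(p_t),y_t)\bigr],$$
where $\sigma$ ranges over maps from forecasts to actions.

All three errors are at most $T$, and Cauchy–Schwarz gives $\mathrm{Cal}_1\le\sqrt{T\,\mathrm{Cal}_2}$. We write $C$ for absolute constants whose value may change between occurrences. The notation $\widetilde O$ hides powers of $\log T$.

### 2.2 Private Counters

Set
$$L=\lceil\log_2T\rceil+1,\qquad b=3L/\varepsilon,\qquad \nu=3L^2b=9L^3/\varepsilon .$$
For $0\le k<L$, a *level-$k$ block* is a set $\{j2^k+1,\dots,(j+1)2^k\}\subseteq[2^{L-1}]$. There are fewer than $4T$ blocks, and each index lies in $L$ of them.

A *counter* reads a stream of numbers or vectors. When a block is completed, the counter releases its sum, with independent Laplace noise of scale $b$ added to each coordinate. By binary expansion, an initial segment of any block is a disjoint union of at most $L$ blocks. We estimate its sum by adding the corresponding released values, and we mark such estimates with a tilde.

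### 2.3 Bins, Ledgers, and Fading

The algorithm takes a parameter $\lambda\ge16\nu$ and runs in *oblivious mode* or *adaptive mode*. Let
$$\Lambda=2^{14}L\lambda,\qquad R=2L\Lambda .$$
The finest width $w_*$ is the smallest power of two that is at least $128L/\lambda$ in oblivious mode, or at least $\nu/\lambda$ in adaptive mode. In both modes $L/\lambda\le w_*\le1$.

A *bin* is a dyadic subinterval $I$ of $[0,1]$ of width $w_I\ge w_*$. Its midpoint is $r_I$, and distinct bins have distinct midpoints. The algorithm maintains a partition $\mathcal B$ of $[0,1]$ into bins, starting from the root $[0,1]$.

In round $t$ it chooses masses $q_{t,I}\ge0$ that are supported on $\mathcal B$ and sum to one. It also chooses reference points $c_{t,I}$ with
$$|c_{t,I}-r_I|\le\tfrac32w_I. \tag{1}$$
The *total mass* and the *ledger* of a bin are
$$N_{t,I}=\sum_{s\le t}q_{s,I},\qquad X_{t,I}=\sum_{s\le t}q_{s,I}(y_s-c_{s,I}).$$
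One vector-valued counter, with a coordinate for every bin, estimates all the ledgers.

The *split threshold* of $I$ is $k_I=R/w_I$. Its *fading factor* is
$$\alpha_{t,I}=\min\{1,\ N_{t,I}/k_I\},$$
except that the root has $\alpha_{t,I}=1$. To form $\pi_t$, each bin $I$ contributes probability $\alpha_{t,I}q_{t,I}$ to its own midpoint and $(1-\alpha_{t,I})q_{t,I}$ to the midpoint of its parent.

### 2.4 The Algorithm

Time is divided into phases. A *paired phase* uses two neighboring bins with common endpoint $c$. Number its rounds $i=1,2,\dots$, and let $u_i$ be the $i$th outcome of the phase minus $c$. A fresh counter reads $(u_i)$.

Let $F_{i,k}$ be the sum of the $u_j$ with $j<i$ and $j$ in the level-$k$ block containing $i$. The *momentum* is
$$h_i=\operatorname{clip}_{[-1,1]}\Bigl(\frac{H_i}{5L\lambda}\Bigr),\qquad H_i=\sum_{k=0}^{L-1}\widetilde F_{i,k}.$$
It is available before round $i$, and $h_1=0$. A second fresh counter reads $(h_iu_i)$. Write
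$$S_n=\sum_{i\le n}u_i,\qquad G_n=\sum_{i\le n}h_iu_i,$$
and let $m_I$ be the mass that $I$ has received so far in the current phase.

> **Algorithm 1: Fading bins with private momentum.** Repeat the following until $T$ rounds have been played.
>
> 1. Read the current ledger estimates $\widetilde X_I$ for $I\in\mathcal B$.
> 2. If $\mathcal B$ contains a bin $I$ and its right neighbor $J$ with $\widetilde X_I\ge0\ge\widetilde X_J$, run a paired phase on the leftmost such pair.
>    - Set $\widetilde V_I=e^{\widetilde X_I/\Lambda}$, $\widetilde V_J=e^{-\widetilde X_J/\Lambda}$, $\rho_I=\widetilde V_J/(\widetilde V_I+\widetilde V_J)$ and $\rho_J=1-\rho_I$.
>    - In round $i$ of the phase, give $I$ mass $\rho_I-\rho_I\rho_Jh_i$ and reference point $c+w_I$. Give $J$ mass $\rho_J+\rho_I\rho_Jh_i$ and reference point $c-w_J$.
>    - In oblivious mode, stop after the first round $n$ with $\max\{|\widetilde S_n|,\ \widetilde G_n,\ w_Im_I,\ w_Jm_J\}\ge\lambda$. In adaptive mode, stop after one round.
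> 3. Otherwise run a one-round *boundary phase*. If the leftmost bin has a negative estimate, give it mass $1$ and reference point $0$. If not, all estimates are nonnegative; give the rightmost bin mass $1$ and reference point $1$.
> 4. Replace every $I\in\mathcal B$ with $w_I>w_*$ and total mass at least $k_I$ by its two children.

Each round takes $O(L/w_*)=O(\lambda)$ real arithmetic operations and noise draws.

## 3 Why the Algorithm Works

This section is informal and ignores logarithms.

**Step 1: Stale weights have a second-order cost.** The probabilities $\rho_I,\rho_J$ cancel the first-order change in the potential $\sum_Ie^{|X_I|/\Lambda}$. They are noisy and are frozen during the phase, so a displacement $|S_n|\approx\lambda$ leaves an error of order $\lambda^2/\Lambda$. The shifted reference points pay for this error in long phases. They cannot pay for it in short ones.

**Step 2: Momentum pays for short phases.** Betting on the running sum of a block earns half the squared block sum, less at most half the number of rounds. We place this bet at every dyadic scale. The gain is then governed by the sum $E$ of all squared block sums, while the privacy noise contributes only about $\nu\sqrt E$. Hence a short phase with displacement $\lambda\gg\nu$ ends with a gain, whichever way the outcomes moved. This keeps every ledger below $R\approx\lambda$.

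**Step 3: Fading protects new forecast values.** A value used about $R$ times with bias about $R$ would cost $R$, and we cannot afford that for every bin. If the fading factor has only reached $\alpha$, however, the value has bias about $\alpha R$ and mass about $\alpha^2k_I$. Its squared error is about $R^2/k_I$, whatever $\alpha$ is.

**Step 4: Each depth costs $R$.** Rounding within a bin costs $k_Iw_I^2$ before the bin splits. The choice $k_I=R/w_I$ makes both costs equal to $Rw_I$. The widths at any one depth sum to one.

## 4 Main Theorem and Corollaries

**Theorem 1 (Private calibration).** For every $\lambda\ge16\nu$, Algorithm 1 is $\varepsilon$-private in both modes. Suppose it runs in oblivious mode against an oblivious Nature, or in adaptive mode against an adaptive Nature. Then, with probability at least $1-O(1/T)$,
$$\mathrm{Cal}_2\le C\bigl(L^3\lambda+Tw_*^2\bigr),\qquad \mathrm{CDL}\le C\bigl(L^4\lambda+Tw_*\bigr).$$

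The errors never exceed $T$, so the bounds also hold in expectation.

**Corollary 1 (Fixed sequences).** In oblivious mode, $\lambda=\max\{16\nu,\sqrt T\}$ gives
$$\mathrm{CDL}=\widetilde O(\sqrt T+1/\varepsilon),$$
and $\lambda=\max\{16\nu,T^{1/3}\}$ gives
$$\mathrm{Cal}_2=\widetilde O(T^{1/3}+1/\varepsilon),\qquad \mathrm{Cal}_1=\widetilde O\bigl(T^{2/3}+\sqrt{T/\varepsilon}\bigr).$$

**Corollary 2 (Adaptive sequences).** In adaptive mode, $\lambda=\max\{16\nu,\sqrt{T/\varepsilon}\}$ gives
$$\mathrm{CDL}=\widetilde O\bigl(\sqrt{T/\varepsilon}\bigr),$$
and $\lambda=\max\{16\nu,T^{1/3}\varepsilon^{-2/3}\}$ gives
$$\mathrm{Cal}_2=\widetilde O(T^{1/3}\varepsilon^{-2/3}),\qquad \mathrm{Cal}_1=\widetilde O(T^{2/3}\varepsilon^{-1/3}).$$

Table 1 combines these bounds with the lower bounds of Section 6.

| Error | Oblivious Nature | Adaptive Nature |
|---|---|---|
| $\mathrm{CDL}$ | $\widetilde\Theta(\sqrt T+1/\varepsilon)$ | $\widetilde\Theta(\sqrt{T/\varepsilon})$ |
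| $\mathrm{Cal}_2$ | $\widetilde O(T^{1/3}+1/\varepsilon)$, tight for $\varepsilon\le T^{-1/3}$ | $\widetilde O(T^{1/3}\varepsilon^{-2/3})$ |
| $\mathrm{Cal}_1$ | $\widetilde O(T^{2/3}+\sqrt{T/\varepsilon})$ | $\widetilde O(T^{2/3}\varepsilon^{-1/3})$ |

*Table 1: Rates for $\varepsilon$-private forecasters, $1/T\le\varepsilon\le1$.*

We claim optimality only where the table indicates it. If $\pi_t$ is hidden and Nature reacts only to past sampled forecasts, our results place the optimal decision loss between the two entries of the first row, but do not determine it.

## 5 Proof of the Main Theorem

**Proof overview.** We first prove privacy. We then bound the gain of the momentum from below and use it to keep all ledgers below $R$. Fading turns this into a bias bound for each forecast value, and summing over depths completes the proof.

The error bounds are trivial if $\lambda>T$, so in proving them we assume $\lambda\le T$. There are then at most $2/w_*\le2T$ bins, at no more than $L$ depths.

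Regard each counter as drawing the noise for all its blocks when it is created. At most $16T^2$ noise variables are drawn. Each exceeds $3Lb$ in absolute value with probability $e^{-3L}\le(2T)^{-4}$. Let $\mathcal E_{\rm noise}$ be the event that none does. It has probability at least $1-1/T^2$, and on it every estimate has error at most $\nu$.

### 5.1 Privacy

**Lemma 1.** Algorithm 1 is $\varepsilon$-private.

*Proof.* Consider the chronological list of all released block sums. The releases made before round $t$ determine the phase containing $t$, the masses, the reference points, the momentum and $\pi_t$. The transcript is therefore a randomized function of this list.

Fix the list. Its density is a product of Laplace densities centered at the true block sums. With the list fixed, changing $y_t$ changes only the round-$t$ input to each of at most three counters. Each input changes by at most $1$ in $\ell_1$ norm, because $\sum_Iq_{t,I}=1$ and $|h_i|\le1$. Each input enters at most $L$ blocks. The density thus changes by a factor of at most $e^{3L/b}=e^\varepsilon$. ∎

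### 5.2 The Gain From Momentum

The next lemma is the only place where we use obliviousness.

**Lemma 2 (Momentum gain).** Against an oblivious Nature, the following event $\mathcal E_{\rm mom}$ has probability at least $1-1/T^2$: after every round $n$ of every paired phase,
$$\sum_{i\le n}H_iu_i\ \ge\ \frac{S_n^2}{4}-4\nu^2-\frac{Ln}{2}.$$

*Proof.* Condition on everything before the phase. Its starting time and its endpoint $c$ are now fixed. Define $u_i$ and $H_i$ for all remaining rounds, as if the phase never stopped. Then $(u_i)$ is a fixed sequence, and the noise variables $Z_P$ of its counter are independent Laplace variables.

Fix $n$. For each block $P$ let $A_P=\sum_{i\in P,\,i\le n}u_i$, and let $E=\sum_PA_P^2$. The top block gives $E\ge S_n^2$. Expanding the squares at level $k$ gives
$$\sum_{i\le n}F_{i,k}u_i=\frac12\sum_{P\text{ of level }k}A_P^2-\frac12\sum_{i\le n}u_i^2 .$$
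Summing over $k$, the noiseless part of $\sum_{i\le n}H_iu_i$ is at least $(E-Ln)/2$.

The variable $Z_P$ appears in $\widetilde F_{i,k}$ exactly when $P$ is a left child of level less than $k$ and $i$ lies in its right sibling $P'$. So the noisy part equals $\sum_P\kappa_PZ_P$, summed over left children, where
$$\kappa_P=(L-1-\operatorname{level}(P))\,A_{P'},\qquad \|\kappa\|_2\le L\sqrt E .$$
For $|s|b\le1/2$ we have $\mathbb Ee^{sZ_P}=(1-s^2b^2)^{-1}\le e^{2s^2b^2}$. If $\kappa\ne0$, the exponential Markov inequality with parameter $1/(2b\|\kappa\|_2)$ gives
$$\Pr\Bigl[\sum_P\kappa_PZ_P<-6Lb\|\kappa\|_2\Bigr]\le e^{1/2-3L}\le2(2T)^{-4}.$$
Outside this event, the noisy part is at least $-2\nu\sqrt E\ge-E/4-4\nu^2$. This proves the inequality for the given $n$.

Take a union bound over at most $T$ phases and $T$ values of $n$. Since every $n$ is covered, it does not matter that the stopping time depends on the noise. ∎

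Let $\gamma=\lambda/(160L)$.

**Lemma 3 (Each phase makes progress).** In oblivious mode, on $\mathcal E_{\rm noise}\cap\mathcal E_{\rm mom}$, after every round $n$ of a paired phase,
$$|S_n|\le2\lambda,\qquad -\gamma\le G_n\le2\lambda,\qquad w_Im_I,\ w_Jm_J\le2\lambda .$$
When the stopping rule fires, also
$$G_n+w_Im_I+w_Jm_J\ge\gamma. \tag{2}$$

*Proof.* The rule did not fire before round $n$. Estimates have error at most $\nu$, and each quantity changes by at most $1$ per round. Hence $|S_n|$, $G_n$, $w_Im_I$ and $w_Jm_J$ are at most $\lambda+\nu+1\le2\lambda$.

Each $F_{i,k}$ is a difference of two partial sums, so $|H_i|\le L(4\lambda+\nu)\le5L\lambda$ and no clipping occurs. Moreover, $n=m_I+m_J\le4\lambda/w_*\le\lambda^2/(32L)$ and $4\nu^2\le\lambda^2/64$. Lemma 2 now gives
$$G_n\ge\frac{S_n^2/4-\lambda^2/32}{5L\lambda}.$$
Thus $G_n\ge-\gamma$ always, and $G_n\ge\gamma$ if $|S_n|\ge\lambda/2$.

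For (2), consider why the rule fired. If $|\widetilde S_n|\ge\lambda$, then $|S_n|\ge\lambda/2$. If $\widetilde G_n\ge\lambda$, then $G_n\ge\lambda-\nu\ge\gamma$. In the remaining case, $w_Im_I+w_Jm_J\ge\lambda\ge2\gamma$. ∎

### 5.3 Bounded Ledgers

From now on we work on $\mathcal E_{\rm noise}$, and in oblivious mode also on $\mathcal E_{\rm mom}$.

**Lemma 4 (Ledger bound).** For every round $t$ and bin $I$, $|X_{t,I}|\le R$.

*Proof.* Let $\Phi=\sum_Ie^{|X_I|/\Lambda}$, summed over all bins. We show that a completed phase increases $\Phi$ by at most $6$.

*Boundary phases.* If the leftmost bin is chosen for its negative estimate, its ledger is below $\nu$ and increases by an amount in $[0,1]$. Its absolute value therefore either does not grow or ends below $\nu+1\le\Lambda$. So $\Phi$ increases by at most $e$. The case of the rightmost bin is symmetric.

*Paired phases.* Let $X_I,X_J$ be the ledgers at the start of the phase and $X_I',X_J'$ the ledgers at its end. Set
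$$V_I=e^{X_I/\Lambda},\quad V_J=e^{-X_J/\Lambda},\quad d_I=\frac{X'_I-X_I}{\Lambda},\quad d_J=\frac{X_J-X'_J}{\Lambda}.$$
With $a=\rho_I\rho_J$, the choice of masses and reference points gives
$$\Lambda d_I=\rho_IS_n-aG_n-w_Im_I,\qquad \Lambda d_J=-\rho_JS_n-aG_n-w_Jm_J. \tag{3}$$
These quantities are at most $6\lambda$ in absolute value throughout the phase. This follows from Lemma 3 in oblivious mode and is immediate in adaptive mode.

Since $\widetilde X_I\ge0$, we have $X'_I\ge-\nu-6\lambda\ge-\Lambda$, and hence $e^{|X'_I|/\Lambda}\le V_Ie^{d_I}+e$. Also $e^{|X_I|/\Lambda}\ge V_I$. The same holds for $J$. So $\Phi$ increases by at most $2e+Q/\Lambda$, where
$$Q=\Lambda V_I(e^{d_I}-1)+\Lambda V_J(e^{d_J}-1).$$

It remains to show that $Q\le0$. Put $W=\rho_I\widetilde V_I$. Then
$$W=\rho_J\widetilde V_J=a(\widetilde V_I+\widetilde V_J)\le\min\{\widetilde V_I,\widetilde V_J\}. \tag{4}$$
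We use $e^d-1\le d+d^2$ for $|d|\le1$. We also use, for both bins,
$$|V/\widetilde V-1|\le2\nu/\Lambda\le\lambda/(8\Lambda)\le0.01. \tag{5}$$

*Oblivious mode.* Write $\Lambda d_I=x_I-z_I$ and $\Lambda d_J=x_J-z_J$, where
$$x_I=\rho_IS_n+a\gamma,\qquad z_I=a(G_n+\gamma)+w_Im_I,$$
$$x_J=-\rho_JS_n+a\gamma,\qquad z_J=a(G_n+\gamma)+w_Jm_J.$$
By Lemma 3, $|x_I|\le3\lambda\rho_I$ and $0\le z_I\le5\lambda$. Therefore
$$\Lambda(e^{d_I}-1)\le x_I-z_I+\frac{2x_I^2+2z_I^2}{\Lambda}\le x_I+\frac{18\lambda^2\rho_I}{\Lambda}-0.9z_I .$$
Multiplying by $V_I$ and applying (5) gives
$$\Lambda V_I(e^{d_I}-1)\le\widetilde V_Ix_I+\frac{19\lambda^2W}{\Lambda}-0.8\,\widetilde V_Iz_I,$$
and likewise for $J$. By (4), $\widetilde V_Ix_I+\widetilde V_Jx_J=W\gamma$. By (4) and (2),
$$\widetilde V_Iz_I+\widetilde V_Jz_J\ge W(G_n+\gamma+w_Im_I+w_Jm_J)\ge2W\gamma .$$
Hence $Q\le W(38\lambda^2/\Lambda-0.6\gamma)$. This is negative, because $38/2^{14}<0.6/160$.

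*Adaptive mode.* Here $\Lambda d_I=\rho_I(u_1-w_I)$ with $|u_1-w_I|\le2$. By (5) and $w_I\ge\nu/\lambda$,
$$\Lambda V_I(e^{d_I}-1)\le V_I\rho_I\Bigl(u_1-w_I+\frac4\Lambda\Bigr)\le W\Bigl(u_1-w_I+\frac{7\nu}{\Lambda}\Bigr)\le Wu_1 .$$
The same calculation bounds the term for $J$ by $-Wu_1$, so $Q\le0$.

*Conclusion.* Initially $\Phi\le2T$, so $\Phi\le8T$ at the start of every phase. A ledger moves by at most $6\lambda$ within a phase, including an unfinished last phase. Thus $|X_{t,I}|\le\Lambda\ln(8T)+6\lambda\le R$. ∎

### 5.4 From Ledgers to Forecast Bias

Let $M_I=\sum_t\pi_t(r_I)$ and $\beta_I=\sum_t\pi_t(r_I)(y_t-r_I)$.

**Lemma 5 (Fading).** Every bin satisfies
$$|\beta_I|\le9\sqrt{Rw_IM_I}+\tfrac32w_*M_I .$$
If $w_I>w_*$, then also $w_IM_I\le4R$.

*Proof.* The value $r_I$ receives probability only from $I$ and its two children.

Suppose $w_I>w_*$. A phase gives $I$ mass at most $2\lambda/w_I\le k_I$, so the split rule ensures $N_{T,I}\le2k_I$. A child $I'$ has $k_{I'}=2k_I$, and it contributes to $r_I$ a total probability of
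$$\sum_t(1-\alpha_{t,I'})q_{t,I'}\le\int_0^\infty(1-s/k_{I'})_+\,ds=k_I .$$
Hence $M_I\le4k_I$, which is the second claim.

Next we show that
$$|\beta_I|\le4\sqrt{2Rw_IM_I}+\tfrac32w_IM_I. \tag{6}$$
For the root this follows from $|\beta_I|\le M_I$. For any other bin, let $\alpha=\alpha_{T,I}$. Fading factors are nondecreasing in $t$, so summation by parts and Lemma 4 give
$$\Bigl|\sum_t\alpha_{t,I}(X_{t,I}-X_{t-1,I})\Bigr|\le2\alpha R,\qquad \Bigl|\sum_t(1-\alpha_{t,I'})(X_{t,I'}-X_{t-1,I'})\Bigr|\le R$$
for each child $I'$. The children receive mass only after $I$ has split, in which case $\alpha=1$. By (1), the reference points of $I$ and of its children lie within $\frac32w_I$ of $r_I$. Therefore
$$|\beta_I|\le4\alpha R+\tfrac32w_IM_I .$$
On the other hand,
$$M_I\ge\sum_t\alpha_{t,I}q_{t,I}\ge\int_0^{N_{T,I}}\min\{1,s/k_I\}\,ds\ge\frac{\alpha^2k_I}{2}.$$
So $\alpha R\le\sqrt{2Rw_IM_I}$, which proves (6).

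If $w_I=w_*$, then (6) implies the first claim directly. Otherwise $w_IM_I\le4R$ gives $\frac32w_IM_I\le3\sqrt{Rw_IM_I}$, and $4\sqrt2+3<9$. ∎

Abbreviate $n_I=n_{r_I}$ and $\Delta_I=\Delta_{r_I}$. Both $n_I-M_I$ and $\Delta_I-\beta_I$ are sums of martingale differences bounded by $1$, with total conditional variance at most $M_I$. By Freedman's inequality (Freedman, 1975), the probability that such a sum exceeds $x$ in absolute value while its total conditional variance is at most $v$ is at most $2\exp(-x^2/(2v+2x/3))$.

Apply this with $v=1,2,4,\dots,2^{L-1}$ to every bin. We obtain an event $\mathcal E_{\rm samp}$, of probability at least $1-1/T$, on which
$$|n_I-M_I|,\ |\Delta_I-\beta_I|\le C\bigl(\sqrt{M_IL}+L\bigr)\qquad\text{for all }I. \tag{7}$$

**Lemma 6 (Realized bias).** On $\mathcal E_{\rm samp}$, every bin satisfies
$$|\Delta_I|\le C\sqrt{Rw_In_I}+3w_*n_I .$$
If $w_I>w_*$, then also $w_In_I\le CR$.

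*Proof.* Note that $L\le Rw_I$, since $w_I\ge L/\lambda$. If $M_I$ exceeds a sufficiently large constant multiple of $L$, then (7) gives $M_I/2\le n_I\le2M_I$. Both claims then follow from Lemma 5 and (7).

Otherwise (7) gives $n_I\le CL\le CRw_I$. Then $|\Delta_I|\le n_I\le C\sqrt{Rw_In_I}$ and $w_In_I\le CR$. ∎

### 5.5 Summing Over Depths

We use the following reduction to threshold decisions, which follows Hu and Wu (2024). A proof is in Appendix A.

**Lemma 7.** $\displaystyle \mathrm{CDL}\le2\sup_{v\in[0,1]}\sum_p\bigl(|\Delta_p|-n_p|p-v|\bigr)_+$.

*Proof of Theorem 1.* Privacy is Lemma 1. The events used above hold together with probability $1-O(1/T)$. The widths at each depth sum to one, so Lemma 6 gives
$$\mathrm{Cal}_2\le\sum_I\bigl(CRw_I+18w_*^2n_I\bigr)\le CRL+18Tw_*^2 .$$

For the decision loss, fix $v$. By Lemma 6, the sum in Lemma 7 is at most
$$3Tw_*+\sum_I\bigl(C\sqrt{Rw_In_I}-n_I|r_I-v|\bigr)_+ .$$
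Consider the bins of one width $w$. If $|r_I-v|\ge w/2$, maximizing over $n_I\ge0$ bounds the summand by $CRw/|r_I-v|$. The midpoints are spaced $w$ apart, so these terms form a harmonic sum of size at most $CRL$.

At most one bin of width $w$ has $|r_I-v|<w/2$. Its summand is at most $C(R+wn_I)$. This is at most $CR$ if $w>w_*$, and at most $C(R+Tw_*)$ if $w=w_*$.

Summing over at most $L$ depths gives $\mathrm{CDL}\le C(RL^2+Tw_*)$. Substituting $R=2^{15}L^2\lambda$ completes the proof. ∎

*Proof of Corollaries 1 and 2.* Substitute $w_*\le256L/\lambda$ in oblivious mode and $w_*\le2\nu/\lambda$ in adaptive mode, and use $\mathrm{Cal}_1\le\sqrt{T\,\mathrm{Cal}_2}$. For Corollary 2, note that $\varepsilon\ge1/T$ implies $1/\varepsilon\le T^{1/3}\varepsilon^{-2/3}\le\sqrt{T/\varepsilon}$. ∎

## 6 Tightness of the Dependence on Privacy

**Theorem 2 (Lower bounds).** There is an absolute constant $c_0>0$ such that the following hold for every $\varepsilon$-private forecaster.

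(a) Some fixed sequence gives $\mathbb E\,\mathrm{Cal}_2\ge c_0/\varepsilon$, and some fixed sequence gives $\mathbb E\,\mathrm{CDL}\ge c_0(\sqrt T+1/\varepsilon)$. This holds even if only the sampled forecasts are required to be private.

(b) Some adaptive Nature gives $\mathbb E\,\mathrm{CDL}\ge c_0\sqrt{T/\varepsilon}$.

Both parts use the problem of guessing the outcome, with $U(a,y)=\mathbf 1\{a=y\}$ and $a(p)=\mathbf 1\{p>1/2\}$. In this section let
$$B=\lfloor1/\varepsilon\rfloor,\qquad u_t=2y_t-1,\qquad S_t=\sum_{s\le t}u_s,\qquad g_t=2\pi_t\bigl((\tfrac12,1]\bigr)-1 .$$
Comparing with the better constant guess gives
$$2\,\mathbb E\,\mathrm{CDL}\ge\mathbb E\Bigl[|S_T|-\sum_tg_tu_t\Bigr]. \tag{8}$$

### 6.1 Fixed Sequences

*Proof of Theorem 2(a).* Let $\Pr_0$ and $\Pr_1$ refer to the all-zeros and all-ones sequences. For $t\le B$, the law of $p_t$ depends on fewer than $B$ outcomes. Applying privacy once per outcome gives
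$$\Pr\nolimits_0[p_t>1/2]+\Pr\nolimits_1[p_t\le1/2]\ge1/e .$$
On one of the two sequences, the expected number of wrong guesses is therefore at least $B/(2e)$.

On a constant sequence, $\mathrm{CDL}$ is at least the number of wrong guesses, and $\mathrm{Cal}_2=\sum_t(y_t-p_t)^2$ is at least a quarter of that number. This gives both bounds of order $1/\varepsilon$.

For independent fair outcomes, the right side of (8) equals $\mathbb E|S_T|=\Omega(\sqrt T)$. By averaging, some fixed sequence has expected decision loss $\Omega(\sqrt T)$. Take the worse of the two sequences found for $\mathrm{CDL}$. ∎

### 6.2 Adaptive Sequences

Nature will profit whenever $g_t$ fails to track the running sum $S_{t-1}$, and privacy prevents accurate tracking. We need the fact that pure privacy extends to adaptively chosen inputs (see Denisov et al., 2022). A proof is in Appendix A.

**Lemma 8.** Suppose that, on every transcript, two deterministic strategies of Nature produce outcomes $y_1,\dots,y_{t-1}$ that differ in at most $B$ rounds. Then the two laws of the transcript up to and including $\pi_t$ are within a factor $e^{\varepsilon B}$ of each other.

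*Proof of Theorem 2(b).* If $B=1$, part (a) suffices. Assume $B\ge2$. Let $\Gamma=2\sqrt{TB}\ge2B$, and define the tracking error
$$D_t=S_{t-1}-\Gamma g_t .$$

*Step 1: The strategy.* Nature plays up to $\lfloor T/B\rfloor$ epochs of $B$ rounds each. Before an epoch, it quits if the current running sum has absolute value at least $\Gamma$. Otherwise it draws a uniform sign $\xi$.

Each round of the epoch is independently a *probe* with probability $1/3$. On a probe, $u_t=\xi$. On other rounds, $u_t=\operatorname{sgn}(D_t)$, with $\operatorname{sgn}(0)=1$. Let $\tau$ be the last round of the last epoch played. After round $\tau$, outcomes are independent fair coins.

*Step 2: Tracking error causes regret.* The fair coins contribute zero in expectation to $\sum_tg_tu_t$, and $\mathbb E|S_T|\ge\mathbb E|S_\tau|$. Since $|S_\tau|\le\Gamma+B\le\frac32\Gamma$, we have
$$|S_\tau|\ge\frac{|S_\tau|}{4}+\frac{S_\tau^2}{2\Gamma}.$$
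Expanding $S_\tau^2$ gives
$$\frac{S_\tau^2}{2\Gamma}-\sum_{t\le\tau}g_tu_t=\frac1\Gamma\sum_{t\le\tau}\Bigl(D_tu_t+\frac12\Bigr).$$
Given the past, $\xi$ and $\pi_t$, the expectation of $D_tu_t$ in an epoch is at least $\frac23|D_t|-\frac13|D_t|$. So (8) yields
$$2\,\mathbb E\,\mathrm{CDL}\ge\frac{\mathbb E|S_\tau|}{4}+\frac{1}{3\Gamma}\,\mathbb E\sum_{t\le\tau}|D_t| . \tag{9}$$

*Step 3: Privacy causes tracking error.* Let $t$ be round $i+1$ of some epoch, and let $A$ be the event that this epoch is played. Fix all probe indicators and the signs of the earlier epochs. Let $k$ be the number of probes among the first $i$ rounds of the epoch.

The two values of $\xi$ now define two deterministic strategies up to round $t$. They agree before the epoch, so by Lemma 8 their transcript laws are within a factor $e$. The event $A$ is the same set of transcripts under both.

Fix a transcript in $A$, and let $S^+$ and $S^-$ be the running sums that the two strategies produce on it. Their difference is zero at the start of the epoch and increases by $2$ on each probe. It does not decrease on other rounds, because $\operatorname{sgn}$ is monotone and both strategies see the same $g_s$. Hence
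$$|D_t^+|+|D_t^-|\ge S^+_{t-1}-S^-_{t-1}\ge2k .$$
Averaging over $\xi$, the conditional expectation of $|D_t|\mathbf 1_A$ is at least $k/e$ times the conditional probability of $A$. The probes of this epoch are independent of $A$, and $\mathbb Ek=i/3$. Thus
$$\mathbb E\bigl[|D_t|\mathbf 1_A\bigr]\ge\frac{i}{3e}\Pr[A].$$

*Step 4: Conclusion.* Let $\theta$ be the probability that all epochs are played. There are at least $T/(2B)$ epochs, and $\sum_{i<B}i\ge B^2/4$. Therefore
$$\mathbb E\sum_{t\le\tau}|D_t|\ge\frac{\theta\,TB}{24e}.$$
If some epoch is not played, then $|S_\tau|\ge\Gamma$. Substituting both bounds into (9) gives
$$2\,\mathbb E\,\mathrm{CDL}\ge(1-\theta)\frac{\Gamma}{4}+\theta\,\frac{TB}{72e\,\Gamma}\ge\frac{\sqrt{TB}}{144e}.$$
Finally, $B\ge1/(2\varepsilon)$. ∎

Together with Corollaries 1 and 2, this determines the minimax decision loss in both models up to logarithmic factors, for every $\varepsilon\in[1/T,1]$. The gap between the models is largest at $\varepsilon=T^{-1/2}$, where the rates are $\widetilde\Theta(T^{1/2})$ and $\widetilde\Theta(T^{3/4})$.

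## Appendix A: Proofs of Two Standard Facts

*Proof of Lemma 7.* Fix a decision problem, and let
$$\Psi(z)=\max_a\bigl[(1-z)U(a,0)+zU(a,1)\bigr],\qquad z\in\mathbb R .$$
This function is convex and piecewise linear, with slopes in $[-1,1]$. Its slope increases by some $j_v>0$ at each kink $v$, and $\sum_vj_v\le2$.

Let $f=p+\Delta_p/n_p$ be the outcome frequency at forecast $p$. The regret on these rounds is $n_p$ times the gap, at $f$, between $\Psi$ and the line of the action $a(p)$. That line supports $\Psi$ at $p$. So the gap is at most $\sum_vj_v|f-v|$, summed over the kinks in the closed interval between $p$ and $f$.

For each such kink, $n_p|f-v|=|\Delta_p|-n_p|p-v|$. Summing over $p$ and using $\sum_vj_v\le2$ proves the lemma. ∎

*Proof of Lemma 8.* For $y,y'\in\{0,1\}^{t-1}$, let $\mathcal F_{y,y'}$ be the set of transcripts on which the first strategy produces $y$ and the second produces $y'$. These finitely many sets partition the transcripts.

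On $\mathcal F_{y,y'}$, the law induced by the first strategy coincides with the law induced by the fixed input $y$. Indeed, for any value of the forecaster's randomness, one of these two runs yields a given transcript in $\mathcal F_{y,y'}$ exactly when the other does. Likewise, the law induced by the second strategy coincides there with the law induced by $y'$.

If $\mathcal F_{y,y'}$ is nonempty, then $y$ and $y'$ differ in at most $B$ places. Applying Definition 1 at most $B$ times shows that the two laws are within a factor $e^{\varepsilon B}$ on this set. Summing over $(y,y')$ proves the lemma. ∎
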